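# Dropout in Distance Metric Learning: A Convergence Proof from One Identity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dropout can regularize a distance metric by erasing random entries of it during stochastic gradient descent (SGD). The main theorem of Qian, Hu, Jin, Pei and Zhu (KDD 2014) says that $T$ steps with dropout probability $1/T$ retain the $\mathcal O(1/\sqrt T)$ rate of SGD. We derive their inequality, with the same constants and for every stepsize, from one identity. The idea is to measure distance to the *expected dropout of the optimum* instead of the optimum. The cross terms that occupy the original proof then never appear. The argument covers every initial matrix and every convex loss with bounded gradients. The original proof relies on three conventions that its statement omits, and we show by examples that the statement can fail without any one of them.

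**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Distance Metric Learning, Dropout, Stochastic Gradient Descent

## 1. INTRODUCTION

Distance metric learning (DML) fits a matrix $M$ so that the quadratic form $(\mathbf x-\mathbf y)^\top M(\mathbf x-\mathbf y)$ is small within classes and large across them [11]. To limit over-fitting, Qian *et al.* [9] brought dropout [4] to this problem. At each SGD step, they set every entry of the current matrix to zero with probability $q$. For data of norm at most $r$, stepsize $\eta$ and $q=1/T$, their Theorem 1 compares the learned matrix $\bar M$ with an optimum $M_*$:

$$E[\ell(\bar M)]-\ell(M_*)\le \frac{\|M_*\|_F^2}{\eta T}+8\eta r^2\Big(1+\frac1T\Big). \tag{1}$$

Their proof tracks $\|M_t-M_*\|_F^2$. Dropout shrinks the iterate on average but leaves $M_*$ unchanged, and the mismatch produces cross terms. The proof centers the mask, expands the square into seven terms, completes another square, and bounds the remaining inner product by the loss. This leaves $+q\ell(M_*)$ on the right. The calculation therefore controls $E[\ell(\bar M)]-(1+1/T)\ell(M_*)$, although its last line prints the factor as $1-1/T$.

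We remove the mismatch by shrinking the optimum too. Put $p=1-q$, and let $\delta\circ M$ be the entrywise product of the mask $\delta$ with $M$. Then

$$E[\delta\circ M-pM_*]=p\,(M-M_*).$$

Hence the usual three-term expansion, applied to $\|M_t-pM_*\|_F^2$, contains exactly the inner product that convexity calls for. This note makes three contributions.

- We prove (1) by summing one identity. The proof completes no square, uses no special property of the hinge loss, and leaves no multiple of $\ell(M_*)$.
- We make the hypotheses explicit. The proof in [9] uses the unprojected average, sums as if $M_0=0$, and takes $4r$ as the gradient bound. Under these conventions we obtain exactly (1). We also give the bound for any $M_0$ and any gradient bound.
- We extend the proof to the structured dropout of [9], and give a short analysis of dropout on the training data.

Section 2 reviews earlier work and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. The proofs are in the appendix, with the main one in Appendix A.

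## 2. RELATED WORK

Learning a metric from triplets with a hinge loss is standard [11]. Chechik *et al.* [2] treat it online, and [9] follows them in postponing the projection onto the positive semi-definite (PSD) cone until training ends. The algorithms studied here and inequality (1) are due to [9]. Its Appendix A is the closest earlier argument and the only one for this theorem that we know. Like that argument, ours uses the telescoping of squared distances from the analysis of gradient descent [13], followed by online-to-batch conversion [1]. What we change is the center of the distance and the treatment of the last step.

Later convergence results for dropout concern neural networks [8], linear models [6] and objectives averaged over the mask [3]. Closer to our setting, Khaled and Richtárik [5] randomly compress the stored iterate. They assume an unbiased compressor and a smooth, strongly convex objective, and they evaluate the gradient after compression. None of these conditions holds here. Replacing the mask by its mean gives weight decay, which Zhang *et al.* [12] relate to discounted online learning by rescaling the gradients. For dropout on the data we borrow the virtual-iterate technique of Mania *et al.* [7] and Stich *et al.* [10].

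## 3. CONVERGENCE OF DML USING DROPOUT

Triplets $(\mathbf x_i^t,\mathbf x_j^t,\mathbf x_k^t)$ of points in $\mathbb R^d$ are drawn independently from a fixed distribution on a finite list. Write

$$\mathbf u_t=\mathbf x_i^t-\mathbf x_j^t,\qquad \mathbf v_t=\mathbf x_i^t-\mathbf x_k^t,\qquad A_t=\mathbf u_t\mathbf u_t^\top-\mathbf v_t\mathbf v_t^\top .$$

For a convex function $\phi:\mathbb R\to\mathbb R$ with subgradient $\phi'$, the objective and the stochastic gradient are

$$\ell(M)=E[\phi(\langle A_1,M\rangle)],\qquad G_t=\phi'(\langle A_t,M_{t-1}\rangle)A_t .$$

The main example is the hinge loss $\phi(z)=[1+z]_+$. The initial matrix $M_0$ and the comparator $M_*$ are arbitrary fixed symmetric matrices. In particular, $M_*$ may be any minimizer. As in the proofs of [9], the guarantees concern the average before PSD projection,

$$\bar M=\frac1T\sum_{t=1}^T M_{t-1}.$$

### 3.1 Dropout on the Distance Metric

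The update of [9] is

$$M_t=\delta_t\circ M_{t-1}-\eta G_t. \tag{2}$$

Here $\delta_t$ is a random symmetric $0/1$ matrix, independent of the triplets and of the other masks. The entries within one mask need not be independent.

#### 3.1.1 Frobenius norm

When all entries have the same dropout probability $q$, the update imitates Frobenius norm regularization.

**THEOREM 1.** *Run (2) with any $T\ge1$ and $\eta>0$, and with $q=1/T$ and $p=1-q$. If $\|G_t\|_F\le L$ for all $t$, then*

$$E[\ell(\bar M)]-\ell(M_*)\le\frac{\|M_0-pM_*\|_F^2+\|M_*\|_F^2}{2\eta T}+\frac{\eta L^2}{2}\Big(1+\frac1T\Big). \tag{3}$$

*In particular, (1) holds when $M_0=0$ and $L=4r$.*

The proof is in Appendix A. For $M_0=0$ and $M_*\ne0$, the stepsize $\eta=(\|M_*\|_F/L)\sqrt{2/(T+1)}$ gives

$$E[\ell(\bar M)]-\ell(M_*)\le \frac{L\sqrt{2T+2}}{T}\|M_*\|_F .$$

With $L=4r$, these are the stepsize and the rate of [9].

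The value $4r$ comes from the assertion in [9] that $\|A_t\|_F\le4r$. This cannot hold at every scale, because $A_t$ is quadratic in the data. The correct estimate, proved in Appendix B, is the following.

**LEMMA 1.** *If every data point has norm at most $r$, then $\|A_t\|_F\le4r^2$.*

Thus for a 1-Lipschitz loss such as the hinge, started at $M_0=0$, inequality (1) holds as printed when $r\le1$. It holds for every $r$ with $r^4$ in place of $r^2$.

The pseudocode of [9] starts at $M_0=I$, which (3) also covers. If $2p\operatorname{tr}M_*\ge d$, then $\|I-pM_*\|_F\le\|M_*\|_F$ and the same bounds hold unchanged. For any PSD $M_*$ we have $\|I-pM_*\|_F^2\le d+\|M_*\|_F^2$, so they hold after adding $d/(2\eta T)$.

#### 3.1.2 Structured regularizer

Algorithm 2 of [9] drops diagonal entries with probability $q$ and the others with probability $2q^2$. Our identity holds entry by entry, so this case needs no new argument. For $T\ge2$ and any fixed probabilities $q_{i,j}\le1/T$, inequality (3) holds with $E[\delta_1]\circ M_*$ in place of $pM_*$. See the remark in Appendix A.

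### 3.2 Dropout on the Training Data

The second scheme of [9] uses the hinge loss. Let $\alpha_t$ be $1$ if triplet $t$ has positive loss at $M_{t-1}$ and $0$ otherwise, so that $G_t=\alpha_tA_t$. The update is

$$M_t=M_{t-1}-\eta\alpha_t\big[(\mathbf u_t+\xi_t)(\mathbf u_t+\xi_t)^\top-\mathbf v_t\mathbf v_t^\top\big], \tag{4}$$

where, given the past and the current triplet, $E[\xi_t]=0$ and $E[\xi_t\xi_t^\top]\preceq qI$.

These conditions hold for the Gaussian noise of [9]. They also hold for its dropout rule, which independently replaces each nonzero coordinate $u$ of $\mathbf u_t$ by $u+q/u$ with probability $u^2/(u^2+q)$, and by $0$ otherwise.

**THEOREM 2.** *Run (4) with $q=1/T$ on data of norm at most $r$. Then*

$$E[\ell(\bar M)]-\ell(M_*)\le\frac{\|M_0-M_*\|_F^2}{2\eta T}+\eta(8r^4+2r^2)+\frac{4\eta r^2(d+1)}{T}.$$

The proof is in Appendix C. For $M_0=0$ and $r^2\le3/4$, this implies the inequality in Theorem 2 of [9] and removes its trace norm term. For larger $r$, our coefficient $8r^4+2r^2$ exceeds the $8r^2$ printed there, and we do not recover that constant.

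The proof of that theorem in [9] neglects higher powers of $q$. These are not uniformly small: a perturbed coordinate has fourth moment $(u^2+q)^3/u^2$, which is unbounded as $u\to0$. Our proof uses only second moments.

## 4. COUNTEREXAMPLES

Each example uses the hinge loss and shows that (1) fails when one of the three conventions is removed.

### 4.1 Scale of the Data

Let $d=1$, and draw the triplets $(r,-r,r)$ and $(r,r,-r)$ with equal probability. Then $A_t=\pm4r^2$, so Lemma 1 is sharp, and

$$\ell(m)=\max\{1,\ \tfrac12+2r^2|m|\}.$$

The minimizers are the points with $|M_*|\le1/(4r^2)$. Take $r=2$, $T=2$, $\eta=1$ and $M_0=0$. Then $|\bar M|=8$, so the left side of (1) is $63.5$. The right side is less than $49$.

### 4.2 Initial Matrix

Use the same triplets with $r=1$, $M_0=I=1$ and $\eta=1/(6T)$. Since $E[G_t]\le2$, induction gives $E[M_t]\ge p^t-2\eta t$. Therefore

$$E[\bar M]\ge1-p^T-\eta T\ge 1-\tfrac1e-\tfrac16 .$$

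The left side of (1) is at least $2E[\bar M]-\frac12>0.43$. For every minimizer, the right side is at most $\frac38+\mathcal O(1/T)$. So (1) fails for all large $T$.

### 4.3 Final Projection

Use the single triplet $(0,\mathbf e_1,\mathbf e_2)$ in $\mathbb R^2$, so that $A_t=\operatorname{diag}(1,-1)$. Start at $M_0=0$ and drop the two diagonal entries independently. Every iterate has the form $\operatorname{diag}(-a,b)$, where $a,b\ge0$ have the same distribution. The entries $a$ and $b$ can increase only when $a+b\le1$, and then by at most $\eta$ each. Hence $a+b\le1+2\eta$ and $E[b]\le\frac12+\eta$.

The PSD projection of $\bar M$ erases the first diagonal entry, so its expected loss is at least $\frac12-\eta$. The PSD matrix $M_*=\operatorname{diag}(0,1)$ has loss zero. With $\eta=T^{-1/2}$ the right side of (1) tends to zero, so (1) fails for the projected average.

## 5. CONCLUSION

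Once distance is measured from $pM_*$, SGD with dropout on the metric can be analyzed like ordinary SGD. One identity gives the inequality of [9], its extension to any initial matrix, and the structured case. The identity needs dropout probabilities that do not depend on the iterate, so the $L_1$ scheme of [9] is left for future work.

## APPENDIX

All matrix norms below are Frobenius norms.

### A. PROOF OF THEOREM 1

PROOF. Put $g_t=E\langle G_t,M_{t-1}-M_*\rangle$ and $D_t=E\|M_t-pM_*\|^2$. Triplet $t$ is independent of $M_{t-1}$, so convexity gives

$$E[\ell(\bar M)]-\ell(M_*)\le\frac1T\sum_{t=1}^Tg_t. \tag{5}$$

Fix matrices $M,G$ and a number $s$. Each entry of $\delta\circ M-pM_*$ agrees with $M-pM_*$ with probability $p$ and with $-pM_*$ with probability $q$. The mean of this matrix is $p(M-M_*)$, so

$$E\|(\delta\circ M-pM_*)-sG\|^2=p\|M-pM_*\|^2+qp^2\|M_*\|^2-2sp\langle G,M-M_*\rangle+s^2\|G\|^2. \tag{6}$$

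Let $T\ge2$, and apply (6) conditionally on $M=M_{t-1}$ and $G=G_t$. For $t<T$, take $s=\eta$, so that the left side has expectation $D_t$. Dividing by $p$ gives

$$2\eta g_t\le D_{t-1}-D_t/p+q\|M_*\|^2+\eta^2L^2/p. \tag{7}$$

For $t=T$, take $s=p\eta$ and use that the left side is nonnegative. Dividing by $p^2$ gives

$$2\eta g_T\le D_{T-1}/p+q\|M_*\|^2+\eta^2L^2. \tag{8}$$

In the sum of these $T$ inequalities, every $D_t$ with $t\ge1$ has a nonpositive coefficient. Since $Tq=1$ and $(T-1)/p=T$,

$$2\eta\sum_{t=1}^Tg_t\le D_0+\|M_*\|^2+(T+1)\eta^2L^2.$$

For $T=1$, where $p=0$, this inequality follows directly from $2\eta\langle G_1,B\rangle\le\|B\|^2+\eta^2L^2$ with $B=M_0$ and $B=-M_*$. Together with (5), it proves (3). □

*Remark (structured dropout).* Suppose $T\ge2$ and entry $(i,j)$ has its own probability $q_{i,j}\le1/T$. Derive (7) and (8) for that entry alone, keeping $E[(G_t)_{i,j}^2]$ in place of $L^2$, and sum over $t$. Then use $q_{i,j}\le1/T$ and $1/(1-q_{i,j})\le T/(T-1)$, and sum over the entries. This gives the claim of Section 3.1.2.

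### B. PROOF OF LEMMA 1

PROOF. Append a coordinate to each of the three points so that its norm becomes exactly $r$. The old matrix $A_t$ is a submatrix of the new one, so it suffices to bound the new one.

Now $\mathbf x_k-\mathbf x_j$ is orthogonal to $\mathbf x_k+\mathbf x_j$. In suitable orthonormal coordinates we therefore have $\mathbf x_j=(-s,\mathbf h)$, $\mathbf x_k=(s,\mathbf h)$ and $\mathbf x_i=(a,\mathbf b)$, with $a$ and $s$ scalars. Then

$$A_t=\begin{pmatrix}4as&2s(\mathbf b-\mathbf h)^\top\\ 2s(\mathbf b-\mathbf h)&0\end{pmatrix},$$

and

$$\begin{aligned}\|A_t\|^2&=16s^2\big(a^2+\tfrac12|\mathbf b-\mathbf h|^2\big)\le16s^2\big(a^2+|\mathbf b|^2+|\mathbf h|^2\big)\\&=16(r^2-|\mathbf h|^2)(r^2+|\mathbf h|^2)\le16r^4.\qquad\square\end{aligned}$$

### C. PROOF OF THEOREM 2

PROOF. Separate the part of the update that is quadratic in the noise by setting

$$H_t=\alpha_t(A_t+\mathbf u_t\xi_t^\top+\xi_t\mathbf u_t^\top),\qquad S_t=\sum_{s=1}^t\alpha_s\xi_s\xi_s^\top,\qquad Z_t=M_t+\eta S_t.$$

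Then $Z_0=M_0$ and $Z_t=Z_{t-1}-\eta H_t$. Given the past and the current triplet, $H_t$ has mean $G_t$. By Lemma 1 and $|\mathbf u_t|\le2r$,

$$E\|H_t\|^2\le16r^4+2E\big[|\mathbf u_t|^2|\xi_t|^2+(\mathbf u_t^\top\xi_t)^2\big]\le16r^4+8r^2q(d+1).$$

Expanding $\|Z_t-M_*\|^2$ and summing over $t$ gives

$$\frac1T\sum_{t=1}^TE\langle G_t,Z_{t-1}-M_*\rangle\le\frac{\|M_0-M_*\|^2}{2\eta T}+8\eta r^4+4\eta r^2q(d+1).$$

The matrix $S_{t-1}$ is PSD and independent of $\mathbf v_t$, and $E[S_{t-1}]\preceq(t-1)qI$. Hence

$$E\langle G_t,M_{t-1}-Z_{t-1}\rangle=-\eta E\langle\alpha_tA_t,S_{t-1}\rangle\le\eta E[\mathbf v_t^\top S_{t-1}\mathbf v_t]\le4\eta r^2(t-1)q.$$

Since $q=1/T$, the average of the right side over $t$ is at most $2\eta r^2$. Add the two estimates and apply (5), which also holds for the update (4). □
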